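# A Short Proof of the Complexity of Weak and Actual Causes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eiter and Lukasiewicz showed that, for finite recursive causal models and the original Halpern–Pearl definition, deciding weak and actual causes is $\Sigma_2^P$-complete in general and NP-complete in the binary case. We give a shorter, self-contained proof of this theorem, with all the restrictions under which they established hardness. The lower bound at the second level comes from a single three-valued variable, and the quantified variables stay Boolean. The drop to NP follows from one maximality argument, and the fact that actual causes are singletons follows from one hybrid argument. The new reduction also shows that $\Sigma_2^P$-hardness holds when only one variable is ternary and all others are binary, even if the number of parents is bounded and, at the same time, the effect is a primitive event.

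**Keywords:** Causal model, weak cause, actual cause, complexity, polynomial hierarchy.

## 1 Introduction

In the structural-model approach, a situation is described by variables and by equations that determine each variable from others. Halpern and Pearl [7] used such models to define when $X=x$ causes an event $\phi$. Roughly, there must be a *contingency*, which fixes some other variables, under which changing $X$ makes $\phi$ false. With $X$ left at $x$, the event must hold under this contingency, even when further variables are *reset* to their actual values. The following example, due to Hall and discussed in [1], shows what the resets are for.

**Example 1.1 (rocks)** Suzy and Billy both throw a rock at a bottle. Suzy's rock hits first and breaks it, so Billy's rock does not hit. Under the contingency that Suzy does not throw, the breaking depends on Billy's throw. But if we also reset "Billy's rock hits" to its actual value, false, then the bottle survives although he throws. So this contingency does not make his throw a cause.

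Eiter and Lukasiewicz [3] determined the complexity of this definition. We take as their main theorem the classification of weak and actual causes (Theorems 4.4 and 4.6 and Corollaries 4.10 and 4.11 of [3]). Their results on other causal relationships are not treated here.

> **Main Theorem.** For finite recursive causal models with polynomial-time evaluable equations, deciding whether $X=x$ is a weak cause of $\phi$, and deciding whether it is an actual cause of $\phi$, have the following complexity.
>
> 1. Both problems are $\Sigma_2^P$-complete. They are hard even if $X$ is a singleton, all domains have at most three values, and either the model is bounded or $\phi$ is primitive.
> 2. For binary models, both problems are NP-complete. They are hard even if $X$ is a singleton, the model is bounded, and $\phi$ is primitive.

Our contributions are as follows.

- We give a simpler reduction for part 1. In [3], every universally quantified variable becomes ternary, and the event must police the extra values. Here, all quantified variables remain Boolean. One selector $S\in\{0,1,2\}$ chooses among three tests, and each test settles one step of the proof.
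- We prove the characterization behind part 2 by looking at a single variable outside a maximal contingency. This replaces an iterated construction, one step of which fails as printed in [3] (see Section 4.2).
- We prove that actual causes are singletons, and the Splitting Theorem of [3], without a case distinction.
- We show that, with just one ternary variable, part 1 holds with "bounded *and* primitive" in place of "bounded *or* primitive". The Main Theorem does not depend on this addition.

Section 2 fixes the notation, Section 3 proves the Main Theorem, and Section 4 compares the proof with earlier work. Appendix A proves the sharper lower bound.

## 2 Preliminaries

### 2.1 Causal models

A *causal model* $M=(U,V,F)$ has disjoint finite sets $U$ and $V$ of *exogenous* and *endogenous* variables, each with a finite nonempty domain. For each $Y\in V$, a function $F_Y$ computes the value of $Y$ from the values of its *parents* in $U\cup V\setminus\{Y\}$. All our models are *recursive*: $V$ has a linear order in which every variable comes after its endogenous parents.

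Throughout, a *context* $u$, that is, an assignment to $U$, is fixed. Solving the equations in order gives each $Y\in V$ its *actual value*.

An *intervention* $p$ is an assignment to a subset of $V$; we say that $p$ *fixes* these variables. It replaces their equations by constants, and the unique solution of the new equations is the *world of $p$*. A value or a truth value "under $p$" is taken in this world. We write $pq$ for the union of two interventions that fix disjoint sets, and we identify a variable with its singleton set.

The value of a variable is unaffected by fixing later variables. We also use the composition property of Galles and Pearl [4].

**Proposition 2.1** *If $q$ fixes variables at the values they already have under $p$, then $p$ and $pq$ have the same world.*

**Proof.** The world of $p$ solves the equations for $pq$, and their solution is unique. $\Box$

### 2.2 Representation and restricted classes

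As in [3], domains are listed explicitly, and the functions $F_Y$ are given in a form that can be evaluated in polynomial time, such as formulas or circuits. The world of a given intervention can thus be computed in polynomial time.

A model is *binary* if every endogenous variable has two values. It is *bounded* if the number of parents of each variable is at most a fixed constant. In our reductions, $U=\emptyset$, and we identify $0$ and $1$ with false and true.

### 2.3 Complexity classes

The class $\Sigma_2^P$ consists of the problems of the form "there is $y$ such that for all $z$, a polynomial-time test succeeds", with $y$ and $z$ of polynomial length. We use two standard facts.

- Satisfiability of formulas in 3CNF is NP-complete [2].
- Deciding the truth of $\exists A\,\forall B\,\gamma$, where $\gamma$ is a propositional formula over the disjoint sets of atoms $A$ and $B$, is $\Sigma_2^P$-complete, even for $\gamma$ in 3DNF [9, 10].

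## 3 Weak and Actual Causes

### 3.1 Definitions

A *primitive event* has the form $Y=y$ with $Y\in V$. An *event* is a Boolean combination of primitive events. Inside an event, a binary variable $Y$ stands for $Y=1$.

Let $\phi$ be an event. A *reset* is an intervention, possibly empty, that fixes variables at their actual values. An intervention $p$ is *safe* if $\phi$ is true under $pr$ for every reset $r$ of variables not fixed by $p$. Clearly, if $p$ is safe, then so is every such $pr$.

Let $x$ be an assignment to $X\subseteq V$. Then $X=x$ is a *weak cause* of $\phi$ under $u$ if the following hold [7, 3].

**AC1.** In the actual world, $X=x$ and $\phi$ are true.

**AC2.** There are an assignment $\bar x$ to $X$ and an assignment $w$ to some $W\subseteq V\setminus X$ such that

- **(a)** $\phi$ is false under $\bar xw$, and
- **(b)** $xw$ is safe.

We call $(\bar x,w)$ a *witness*. For a witness, $\phi$ has different truth values under $xw$ and $\bar xw$. In particular, $\bar x\neq x$ and $X\neq\emptyset$.

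A weak cause is an *actual cause* if it also satisfies:

**AC3.** For no proper subset $X'$ of $X$ is $X'=x|X'$ a weak cause of $\phi$ under $u$.

### 3.2 Results

Table 1 shows where the parts of the Main Theorem are proved.

**Table 1: Complexity of Weak and Actual Causes**

| Problem | General case | Binary case |
|---|---|---|
| Weak cause | $\Sigma_2^P$-complete (Theorem 3.1) | NP-complete (Theorem 3.3) |
| Actual cause | $\Sigma_2^P$-complete (Corollary 3.6) | NP-complete (Corollary 3.6) |

We begin with the general case. The contingency will choose the existential atoms, and the resets will choose the universal ones. The only obstacle is that the contingency might fix a universal atom. We exclude the value $0$ by one test and the value $1$ by another.

**Theorem 3.1** *Deciding whether $X=x$ is a weak cause of $\phi$ under $u$ is $\Sigma_2^P$-complete. It is hard even if $X$ is a singleton, one variable is ternary and all others are binary, and either $M$ is bounded or $\phi$ is primitive.*

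**Proof.** The definition has the form "there is $(\bar x,w)$ such that for all resets, a polynomial-time test succeeds". This gives membership.

For hardness, let $\Phi=\exists A\,\forall B\,\gamma$, where $A=\{A_1,\dots,A_m\}$ and $B=\{B_1,\dots,B_n\}$. The model has the binary variables $X$, $C$, $A_i$, $B_j$ and one variable $S\in\{0,1,2\}$, with

$$F_X=F_C=F_{A_i}=0,\qquad F_S=C\cdot(1+X),\qquad F_{B_j}=\min(S,1).$$

The event is

$$\phi\;=\;\Big(S=0\wedge\bigwedge_j\neg B_j\Big)\;\vee\;\big(S=1\wedge\gamma\big)\;\vee\;\Big(S=2\wedge\bigvee_j\neg B_j\Big).$$

Let $x=0$. All actual values are $0$, so AC1 holds. We show that $\Phi$ is true iff there is a witness.

($\Rightarrow$) Let $a$ be such that $\forall B\,\gamma(a,B)$ is true. Let $\bar x=1$, and let $w$ fix $C=1$ and $A=a$. Under $\bar xw$, we have $S=2$ and all $B_j=1$, so $\phi$ is false. Under $xw$ with any reset, either $S$ is reset and all $B_j=0$, or $S=1$ and $\gamma$ is true. So $xw$ is safe.

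($\Leftarrow$) Let $(\bar x,w)$ be a witness, so $\bar x=1$. As $X$ affects $\phi$ only through $S$, the value of $S$ differs under $xw$ and $\bar xw$. Hence $w$ does not fix $S$, and it fixes $C=1$. We now use the three values of $S$ in turn.

- Under $\bar xw$, we have $S=2$ and $\phi$ is false. So $w$ fixes no $B_j$ at $0$.
- Under $xw$ with $S$ reset, we have $S=0$ and $\phi$ is true. So $w$ fixes no $B_j$ at $1$.
- Thus $w$ fixes no $B_j$. Let $a$ be the value of $A$ under $xw$, and let $b$ be any assignment to $B$. Under $xw$ with the $B_j$ that are $0$ in $b$ reset, we have $S=1$, $A=a$, and $B=b$, and $\phi$ is true. So $\gamma(a,b)$ is true.

Hence $\Phi$ is true. Every variable has at most two parents, so $M$ is bounded.

For a primitive event, add a binary variable $H$ whose equation computes the truth value of $\phi$, and replace $\phi$ by $H=1$. No witness fixes $H$. Resetting $H$ makes $H=1$ true, and when $H$ is not fixed, $H=1$ is equivalent to $\phi$. So the witnesses are the same as before. $\Box$

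In binary models, the quantifier over resets can be removed. The following statement is Theorem 4.5 of [3].

**Theorem 3.2** *Let $M$ be binary. Then $X=x$ is a weak cause of $\phi$ under $u$ iff AC1 holds and there are $\bar x$ and $w$, where $w$ fixes some $W\subseteq V\setminus X$, such that*

1. *$\phi$ is false under $\bar xw$ and true under $xw$, and*
2. *every variable outside $X\cup W$ has its actual value under $xw$.*

**Proof.** If conditions 1 and 2 hold, then resets do not change the world of $xw$, by Proposition 2.1. So $(\bar x,w)$ is a witness.

Conversely, take a witness with $|W|$ maximum. Condition 1 holds. Suppose that condition 2 fails, and let $Y$ be the *first* variable outside $X\cup W$ whose value $y$ under $xw$ is not its actual value.

We claim that $xw$ stays safe if we also fix $Y$, at either value. Fixing $Y$ at its actual value is a reset, so that case is clear. The only other value is $y$. Let $r$ be a reset of variables outside $X\cup W\cup\{Y\}$. The part of $r$ before $Y$ does not change the world of $xw$, by the choice of $Y$ and Proposition 2.1. The part after $Y$ does not affect $Y$. So $Y$ already has the value $y$ under $xwr$, and fixing it at $y$ leaves $\phi$ true. This proves the claim.

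Now extend $w$ by fixing $Y$ at its value under $\bar xw$. This preserves AC2(a) by Proposition 2.1, and AC2(b) by the claim, contradicting the maximality of $|W|$. $\Box$

**Theorem 3.3** *For binary $M$, deciding whether $X=x$ is a weak cause of $\phi$ under $u$ is NP-complete. It is hard even if $X$ is a singleton, $M$ is bounded, and $\phi$ is primitive.*

**Proof.** For membership, guess $\bar x$ and $w$ and check the conditions of Theorem 3.2.

For hardness, we use the chain of [3] in dual form. Let $K_1\wedge\dots\wedge K_k$, with $k\ge1$, be a 3CNF formula over $A$. Take the binary variables in $A$ and $D_0,\dots,D_k$, with

$$F_{A_j}=F_{D_0}=0,\qquad F_{D_i}=D_{i-1}\wedge K_i\quad(1\le i\le k).$$

Each variable has at most four parents. Let $X=D_0$ and $x=0$, and let $\phi$ be $D_k=0$. All actual values are $0$, so AC1 holds.

If $a$ satisfies the formula, let $w$ fix $A=a$. Then $D_0=1$ yields $D_k=1$, whereas $D_0=0$ yields $D_k=0$ under every reset. So there is a witness.

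Conversely, a witness $(\bar x,w)$ fixes none of $D_1,\dots,D_k$, since otherwise $D_0$ could not affect $D_k$. As $D_k=1$ under $\bar xw$, all clauses are true in that world. $\Box$

We turn to actual causes. For two blocks, the next result is the Splitting Theorem of [3].

**Theorem 3.4** *Let $X=x$ be a weak cause of $\phi$ under $u$, and let $X_1,\dots,X_k$ partition $X$. Then $X_i=x|X_i$ is a weak cause of $\phi$ under $u$ for some $i$.*

**Proof.** Take a witness $(\bar x,w)$. Let $p_i$ arise from $xw$ by switching $X_1,\dots,X_i$ to their values in $\bar x$. Then $p_0=xw$ is safe and $p_k=\bar xw$ is not. Choose $i$ such that $p_{i-1}$ is safe and $p_i$ is not, and a reset $r$ such that $\phi$ is false under $p_ir$.

The intervention $p_{i-1}r$ is safe, fixes $X_i$ at $x|X_i$, and agrees with $p_ir$ elsewhere. So their common part outside $X_i$, together with $\bar x|X_i$, is a witness for $X_i=x|X_i$. AC1 is inherited. $\Box$

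**Corollary 3.5** *$X=x$ is an actual cause of $\phi$ under $u$ iff it is a weak cause of $\phi$ under $u$ and $|X|=1$.*

**Proof.** If $|X|>1$, then Theorem 3.4, applied to the partition into singletons, shows that a weak cause violates AC3. If $|X|=1$, then AC3 holds, because the empty set is never a weak cause. $\Box$

Our reductions all produce singletons $X$, so we obtain the remaining half of the Main Theorem.

**Corollary 3.6** *Theorems 3.1 and 3.3 also hold for actual causes, with the same restrictions.* $\Box$

The selector $S$ can also protect the gates of a circuit from being fixed. This gives the following addition, proved in Appendix A.

**Theorem 3.7** *Deciding weak cause and deciding actual cause are $\Sigma_2^P$-hard even if all of the following hold at once: $X$ is a singleton, $\phi$ is primitive, each variable has at most five parents, and one variable is ternary while all others are binary.*

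## 4 Discussion and Conclusion

### 4.1 Summary

Theorems 3.1 and 3.2 turn on the same point. A variable can have three relevant values: its actual value, its value under $xw$, and its value under $\bar xw$. In a binary model, once the first two differ, the third equals one of them, and the earliest such variable can be added to the contingency. One variable for which all three differ already gives $\Sigma_2^P$-hardness. By Theorem 3.3, it cannot be dispensed with unless $\mathrm{NP}=\Sigma_2^P$.

### 4.2 Related work

The closest work is [3]. Our comparisons refer to its report version; we have not compared against the text of the journal version. Several ideas above are taken from it:

- encoding the existential quantifier by the contingency and the universal one by resets, with a switch $C$;
- the output variable $H$, and the chain in Theorem 3.3;
- enlarging the contingency in the binary case, and moving parts of a cause into the contingency.

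The reduction in [3] gives each $B_j$ the domain $\{0,1,2\}$ and the equation $X+C$, in our notation. Its event refers to $X$ and $C$, and guards $\gamma$ against the value $2$. Our event refers to neither and needs no guard. Since the cause has a single child, the shape of a witness is immediate. To our knowledge, this use of a single selector and Theorem 3.7 are new.

The proof of Theorem 3.2 in [3, Appendix B] moves two classes of variables into the contingency simultaneously and then iterates. As printed, this step need not preserve AC2(b). Take binary variables with

$$F_X=F_C=0,\qquad F_P=C\wedge\neg X,\qquad F_Q=P\vee X,\qquad \phi=P\vee\neg Q.$$

Then $\bar x=1$ and the contingency $C=1$ form a witness for $X=0$. The step adds $P=0$ and $Q=1$ to the contingency, which makes $\phi$ false even for $X=0$. The theorem itself is correct, and taking only the first offending variable, here $P$, avoids the problem.

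Corollary 3.5 was conjectured by Halpern and Pearl and proved in [3] and, independently, by Hopkins [8]; see also [6, Theorem 2.2.3(d)]. The proof in [3] splits the cause in two and distinguishes two cases. Ours merges them by the standard hybrid argument.

Aleksandrowicz, Chockler, Halpern, and Ivrii [1] treat the later, updated definition, in which AC2(b) also ranges over subsets of the contingency. There, AC2 is $\Sigma_2^P$-hard already for binary models, so their reduction does not apply to the definition considered here unless $\mathrm{NP}=\Sigma_2^P$. Halpern [5] studies a further modification. We make no claims about these two variants.

## A Appendix: Proof for Section 3

**Proof of Theorem 3.7.** By Corollary 3.5, it suffices to consider weak causes. We reduce from $\Phi=\exists A\,\forall B\,\neg\psi$, where $\psi=K_1\wedge\dots\wedge K_k$ is in 3CNF, $k\geq 1$, and every $B_j$ occurs in $\psi$.

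Keep $X$, $C$, $S$, $A$, $B$ and their equations from Theorem 3.1. Add binary variables $D_0,\dots,D_k$, with $F_{D_0}=\min(S,1)$. For $i\ge1$, let the set $I_i$ of *inputs* of $D_i$ consist of $D_{i-1}$ and the $B_j$ that occur in $K_i$, and define

$$F_{D_i}=\begin{cases}\bigvee I_i&\text{if }S=0,\\ D_{i-1}\wedge K_i&\text{if }S=1,\\ \bigwedge I_i&\text{if }S=2.\end{cases}$$

Let $x=0$, and let $\phi$ be $D_k=0$. The stated restrictions hold. All actual values are $0$, so AC1 holds. Let $G$ be the list $B_1,\dots,B_n,D_0,\dots,D_k$. We show that $\Phi$ is true iff there is a witness.

($\Rightarrow$) Let $a$ be such that $\forall B\,\neg\psi(a,B)$ is true. Let $\bar x=1$, and let $w$ fix $C=1$ and $A=a$. Under $\bar xw$, we have $S=2$ and all variables in $G$ are $1$, so $\phi$ is false.

Consider $xw$ with any reset. If $S$ is reset, then all variables in $G$ are $0$. Otherwise $S=1$. Going down the chain, $D_k=1$ would then imply that no $D_i$ is reset and that every clause is true, contrary to the choice of $a$. So $xw$ is safe.

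($\Leftarrow$) Let $(\bar x,w)$ be a witness. As in Theorem 3.1, $\bar x=1$, and $w$ fixes $C=1$ and does not fix $S$.

Suppose that $w$ fixes a variable in $G$, and let $Y$ be the last such variable in the list. There is a path from $Y$ to $D_k$, possibly of length zero, on which each variable is an input of the next. Only $Y$ is fixed by $w$ on this path.

- If $w(Y)=0$, then under $\bar xw$ we have $S=2$, and the conjunctions carry $0$ to $D_k$. This contradicts AC2(a).
- If $w(Y)=1$, then under $xw$ with $S$ reset, the disjunctions carry $1$ to $D_k$. This contradicts AC2(b).

So $w$ fixes nothing in $G$. Let $a$ be the value of $A$ under $xw$, and let $b$ be any assignment to $B$. Under $xw$ with the $B_j$ that are $0$ in $b$ reset, we have $S=1$, $D_0=1$, $B=b$, and hence $D_k=\psi(a,b)$. This value is $0$ by AC2(b). So $\Phi$ is true. $\Box$

## References

[1] G. Aleksandrowicz, H. Chockler, J. Y. Halpern, and A. Ivrii. The computational complexity of structure-based causality. *Journal of Artificial Intelligence Research*, 58:431–451, 2017. Preliminary version: arXiv:1412.3076.

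[2] S. A. Cook. The complexity of theorem-proving procedures. In *Proceedings STOC-71*, pages 151–158, 1971.

[3] T. Eiter and T. Lukasiewicz. Complexity results for structure-based causality. INFSYS Research Report 1843-01-01, TU Wien, November 2001. Journal version: *Artificial Intelligence*, 142:53–89, 2002.

[4] D. Galles and J. Pearl. Axioms of causal relevance. *Artificial Intelligence*, 97:9–43, 1997.

[5] J. Y. Halpern. A modification of the Halpern-Pearl definition of causality. In *Proceedings IJCAI-15*, 2015. arXiv:1505.00162.

[6] J. Y. Halpern. *Actual Causality*. MIT Press, 2016.

[7] J. Y. Halpern and J. Pearl. Causes and explanations: A structural-model approach – Part I: Causes. In *Proceedings UAI-01*, pages 194–202, 2001.

[8] M. Hopkins. A proof of the conjunctive cause conjecture. Unpublished manuscript, 2001; cited after [3].

[9] L. J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science*, 3:1–22, 1976.

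[10] C. Wrathall. Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science*, 3:23–33, 1976.
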